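# The approximability of threshold voltage optimization for a given cell library

Claude

*Autonomous unpublished manuscript*

Daboul, Held, Vygen, and Wittke approximate the additional leakage power needed to meet timing within a factor $k$, the depth of the circuit. Their tight example uses a cell library that they regard as unrealistic. We determine how far the factor can be improved when the library is prescribed, for two threshold voltages and additive, load-independent delays.

The answer is an explicit number $\rho(k)$ that measures how nearly two short sums of library delays can tie. Assuming the Unique Games Conjecture and P≠NP, no polynomial-time algorithm beats $\rho(k)/8$ on circuits of unrestricted fan-in. Conversely, the ratio $O(m^3)\rho(k)$ is attainable, where $m$ is the number of distinct delays.

For every fixed library, $\rho(k)=o(k)$. For identical gates with delays 1 and $\sqrt2$, the best ratio is $\Theta(\sqrt k)$ under the same assumptions. We also show unconditionally that the primal-dual algorithm of Daboul et al. can lose a factor $\Omega(k)$ on identical gates with delays 1 and 2, where an optimum is computable in polynomial time.

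Additional Key Words and Phrases: $V_t$ optimization; time-cost tradeoff; hardness of approximation; Diophantine approximation

## 1 INTRODUCTION

Lowering the threshold voltage ($V_t$) of a gate makes it faster and increases its leakage. Daboul, Held, Vygen, and Wittke [3] gave a primal-dual algorithm for choosing the gates to accelerate. Its power increase over the slowest assignment is at most $k$ times the optimum increase if no path has more than $k$ gates. They show that this analysis is sharp, but remark that the gates in their example have unrealistically different tradeoffs between delay and power [3, Section 4.3]. This leaves open what can be achieved with a given library, or even with a single type of gate.

Without restrictions on the library, the problem is well understood through its connection with the discrete time-cost tradeoff problem. Svensson [13] excluded constant ratios under the Unique Games Conjecture (UGC) [7]. Daboul, Held, and Vygen [2] improved the guarantee to $k/2$ and proved a lower bound of $(k+2)/4$ under the UGC. Their hard instances have delays $0$, $k$, and $k+1$, so the library changes with the depth.

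In the other direction, Skutella [12] obtained an $l$-approximation if all delays lie in $\{0,\dots,l\}$, by rounding the linear time-cost tradeoff problem, which is solvable by network flows [5]. This helps when the delays lie on a coarse grid. It gives nothing for identical gates with delays 1 and $\sqrt2$, and little for accurate rational approximations of these delays. To our knowledge, no guarantee of order $o(k)$ was known for such gates, and no lower bound growing with $k$.

A recent preprint [9] presents a proof of the UGC. We retain the conjecture as a hypothesis, so our results do not depend on that proof.

## 2 OUR CONTRIBUTION

Let $\Delta$ be the largest delay that can be saved by accelerating one gate. Let $\gamma(\ell)$ be the smallest positive difference between two sums of at most $\ell$ library delays each. We show that the approximability at depth $k$ is governed by

$$\rho(k)=\max_{\ell\in\{1,2,\dots\}}\ \min\Big\{\frac k\ell,\ \frac{\Delta}{\gamma(\ell)}\Big\}. \tag{1}$$

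The first term counts how many near-ties fit on a path. The second counts how many of them one acceleration can compensate.

All results below concern the model of Section 3, and all hardness statements assume the UGC and P≠NP.

- For every library and every $k$, no polynomial-time algorithm has a ratio below $\rho(k)/8$, even with unit costs (Theorem 1).
- A scaling algorithm has ratio $O(m^3)\rho(k)$, where $m$ is the number of distinct positive delays. The hidden constant is absolute (Theorem 3).
- For every fixed library, $\rho(k)=o(k)$. If the delays span a space of dimension $r$ over $\mathbb Q$, then $\rho(k)=\Omega(k^{1-1/r})$. This exponent is exact for algebraic delays (Corollary 7).
- For identical gates, the best ratio can be read off a continued fraction. For delays 1 and $\sqrt 2$ it is $\Theta(\sqrt k)$ (Corollary 8).
- If the delays have a greatest common divisor $\delta$, the approximation threshold at unbounded depth is exactly $\Delta/\delta$ (Corollary 9).
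- The worst-case ratio of the algorithm in [3] is at least $(k-6)/5$ on identical gates, for every tie-breaking rule and after power recovery (Proposition 10).

The lower bound starts from Svensson's theorem and the depth compression of [2]. Our addition is to implement that reduction in an arbitrary library by means of a near-tie. Most of the new work goes into showing that near-ties are the only obstruction. We do not improve the constants of [2] for unrestricted libraries.

Section 3 fixes the model. Section 4 proves the lower bound, and Section 5 shows that it is sharp. Section 6 treats particular libraries and some variants, and Section 7 concludes.

## 3 PRELIMINARIES

A *library* is a finite set $L$ of pairs $(a,b)$ with $0\le a\le b$, the fast and the slow delay. We assume $\Delta:=\max_{(a,b)\in L}(b-a)>0$. Let $t=(t_1,\dots,t_m)$ list the distinct positive numbers occurring in $L$, and put

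$$S_\ell=\{n\cdot t:\ n\in\mathbb Z_{\ge0}^m,\ |n|_1\le \ell\}.$$

Thus $\gamma(\ell)$ is the least distance between distinct elements of $S_\ell$. It is non-increasing in $\ell$. Since $\gamma(1)\le\Delta$, we have $1\le\rho(k)\le k$.

An *instance over $L$* consists of an acyclic timing graph $G=(V,E)$ and a set $\mathcal G$ of gates. Each gate $g$ has an acceleration cost $c_g>0$ and a set $E_g$ of edges with a common head, its output pin. The sets $E_g$ are disjoint, and every edge $e\in E_g$ carries a pair $(a_e,b_e)\in L$. All other edges are *wires*, with $a_e=b_e=0$. A wire with a positive delay $a$ has to be modeled as a gate with a pair $(a,a)\in L$. Fan-in and fan-out are unrestricted. The *depth* is the maximum number of gates on a path.

Signals start at time 0 at the inputs (sources) of $G$, and each output (sink) $v$ has a deadline $T_v$. Let $\mathcal P$ be the set of input-output paths, and write $T_P$ for the deadline at the end of $P$. For $X\subseteq\mathcal G$, let $d_X(P)$ be the delay of $P$ when the gates in $X$ are fast and the others are slow. The problem is

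$$\text{minimize } c(X)=\sum_{g\in X}c_g\qquad\text{subject to}\quad \operatorname{viol}(X):=\max_{P\in\mathcal P}\big(d_X(P)-T_P\big)\le0. \tag{2}$$

We assume that $X=\mathcal G$ is feasible and denote the optimum by OPT. The objective is the power increase bounded in [3, Theorem 1]. The requirement in [3] that the total negative slack be best possible takes the form (2) once each unattainable deadline is raised to the arrival time under $X=\mathcal G$.

At depth at most $k$, all path delays lie in $S_k$. We therefore assume that the deadlines are given as elements of $S_k$. For fixed $L$ and $k$ this is a fixed finite set, so irrational delays cause no difficulty of encoding.

## 4 THE LOWER BOUND

**Theorem 1.** *Assume the UGC and P≠NP. For every library $L$ and every $k$, no polynomial-time algorithm approximates (2) within a factor less than $\rho(k)/8$ on instances over $L$ of depth at most $k$. This holds even with one input, one output, and unit costs.*

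### 4.1 Example

Let $L=\{(1,\sqrt2)\}$. Five slow gates take longer than seven fast gates by $\delta=5\sqrt2-7\approx0.071$. One acceleration saves $\Delta\approx0.414$, which is more than $5\delta$.

Consider a circuit built in stages, where a signal passes each stage through one of these two chains. One well-placed acceleration compensates five uses of the longer chain. It is cheap to accelerate the right fifth of the candidate gates, but we will make that fifth hard to find. Accelerating a few complete stages is no substitute, because signals can bypass them through the shorter chains, which are almost as slow.

### 4.2 Reduction and analysis

For an acyclic digraph $H=(U,A)$, let $\operatorname{dvd}_p(H)$ be the least number of vertices whose deletion leaves no path on $p$ vertices. We use the following consequence of [13, Theorem 1.1]. Under the UGC, for all fixed integers $2\le p\le p'$ and every fixed $\xi>0$, it is NP-hard to distinguish

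$$\text{YES: }\ \operatorname{dvd}_p(H)\le(1/p+\xi)|U|\qquad\text{from}\qquad\text{NO: }\ \operatorname{dvd}_{p'}(H)\ge(1-\xi)|U|.$$

**Lemma 2.** *Assume the UGC and P≠NP. Let $\sigma,\sigma+\delta\in S_\ell$ with $\delta>0$. Let $2\le p\le p'\le N$ be integers with $p\delta\le\Delta$, and let $\alpha<p(N-p'+1)/N$. Then no polynomial-time algorithm finds a set $X$ with*

$$c(X)\le\alpha\,\mathrm{OPT}\qquad\text{and}\qquad\operatorname{viol}(X)\le(p'-p)\delta$$

*for all instances over $L$ with depth at most $N(\ell+1)$, one input, one output, and unit costs.*

*Proof.* Fix a small $\xi>0$ and a pair $(a,b)\in L$ with $b-a=\Delta$. Given $H$, put $M=\lceil3(\ell+1)/\xi\rceil$. Each of our gates has one edge. A *bundle* is a set of parallel gates with the same pair.

We first realize each delay $t_i$ by a *delay element*. If $t_i$ is the slow delay of some pair, the element is a *rigid* bundle of $MN|U|$ gates with that pair. Otherwise $t_i$ is the fast delay of some pair, and the element is a single *light* gate with that pair. For $x\in S_j$, a *line* of nominal delay $x$ is a series of at most $j$ elements whose values sum to $x$. For $x=0$ it is a wire.

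The timing graph has vertices $(u,i)$ for $u\in U\cup\{*\}$ and $i=0,\dots,N$. For each $i=1,\dots,N$ we add the following connections.

- For $u\in U\cup\{*\}$, a line of nominal delay $b+\sigma$ leads from $(u,i-1)$ to $(u,i)$.
- For $u\in U$, a *test bundle* $Z(u,i)$ of $M$ gates with pair $(a,b)$ starts at $(u,i-1)$. It is followed by a line of nominal delay $\sigma+\delta$. The end of this line is wired to $(*,i)$ and to every $(w,i)$ with $(u,w)\in A$.

The input is wired to all $(u,0)$, and all $(u,N)$ are wired to the output. The deadline is

$$T=N(b+\sigma)+(p-1)\delta.$$

The depth is at most $N(\ell+1)$. There are at most $3|U|N(\ell+1)\le\xi MN|U|$ light gates.

*YES case.* Let $W$ attain $\operatorname{dvd}_p(H)$. Accelerate all light gates and all $Z(u,i)$ with $u\in W$. Every line now has its nominal delay.

The test bundles on a timing path correspond to the vertices of a path in $H$. Suppose that there are $j$ of these vertices, of which $j'$ lie in $W$. Then $j\le j'+(j'+1)(p-1)=pj'+p-1$, and the delay is

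$$N(b+\sigma)+j\delta-j'\Delta\ \le\ T+j'(p\delta-\Delta)\ \le\ T.$$

Hence

$$\mathrm{OPT}\le(1/p+2\xi)MN|U|. \tag{3}$$

*NO case.* Let $\operatorname{viol}(X)\le(p'-p)\delta$. We claim that

$$|X|\ge(1-\xi)M(N-p'+1)|U|. \tag{4}$$

This is clear if $X$ contains a whole rigid bundle. Otherwise every line can be traversed with at least its nominal delay.

For $u\in U$ and $1\le i\le N$, call $(u,i)$ *cut* if $Z(u,i)\subseteq X$. A *run* is a sequence of uncut pairs $(u_1,i_1),\dots,(u_j,i_j)$ such that $u_1,\dots,u_j$ is a path in $H$ and $i_1<\dots<i_j$. A run yields a timing path of delay at least $N(b+\sigma)+j\delta$, so $j\le p'-1$. It remains to count the cut pairs. This is the compression step of [2], for which we include a proof.

For $1\le i\le N+1$, let $h(u,i)$ be the maximum length of a run whose last pair $(w,i')$ satisfies $(w,u)\in A$ and $i'<i$. Put $h(u,i)=0$ if there is no such run. Then $h(u,1)=0$, and $h(u,i)$ is non-decreasing in $i$ and at most $p'-1$. If $(u,i)$ is uncut, it can be appended to such a run, so

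$$h(u,i)\le p'-2\qquad\text{and}\qquad h(w,i+1)\ge h(u,i)+1\ \text{ for all }(u,w)\in A. \tag{5}$$

For $s=1,\dots,N-p'+1$, let $i_s(u)$ be the largest $i$ with $i-h(u,i)\le s$. This inequality holds for $i=1$ and fails for $i=N+1$. Its left side is an integer that grows by at most one per step. Therefore $i_s(u)\le N$, and equality holds at $i=i_s(u)$. In particular, different values of $s$ give different indices $i_s(u)$.

Let $W_s=\{u:(u,i_s(u))\text{ is cut}\}$. For $u\notin W_s$, (5) gives $s\le i_s(u)\le s+p'-2$, and also $i_s(w)>i_s(u)$ whenever $(u,w)\in A$. So $H-W_s$ has no path on $p'$ vertices, and $|W_s|\ge(1-\xi)|U|$. There are at least $\sum_s|W_s|$ cut pairs, and each accounts for $M$ gates of $X$. This proves (4).

As $\xi\to0$, the quotient of the bounds (4) and (3) tends to $p(N-p'+1)/N$. For small $\xi$, an algorithm as in the statement would therefore distinguish the two cases. □

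*Proof of Theorem 1.* We may assume $\rho:=\rho(k)>8$. Let $\ell$ attain the maximum in (1). Apply Lemma 2 with $\delta=\gamma(\ell)$, $N=\lfloor\rho/2\rfloor$, and $p=p'=\lceil N/2\rceil$. We have $p\delta\le\rho\delta\le\Delta$ and $N(\ell+1)\le\rho\ell\le k$. Finally,

$$\frac{p(N-p+1)}{N}\ge\frac{N+2}4>\frac\rho8. \qquad\square$$

If the library prescribes a positive cost for each pair, the same proof works after enlarging the bundles by constant factors.

## 5 SHARPNESS OF THE LOWER BOUND

Our algorithm repeatedly halves the worst timing violation. Each iteration moves the delays onto the coarsest grid that is accurate enough for this purpose, and then rounds a linear relaxation in the manner of Skutella [12]. The repeated use of simultaneous Diophantine approximation in combinatorial optimization goes back to Frank and Tardos [4].

For $\varepsilon>0$, call $\lambda>0$ *$\varepsilon$-admissible* if

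$$\operatorname{dist}(\lambda t_i,\mathbb Z)\le\frac{\lambda\varepsilon}{4k}\qquad(i=1,\dots,m).$$

Every $\lambda\ge2k/\varepsilon$ is admissible. Given an admissible $\lambda$, let $\hat a_e\le\hat b_e$ be the integers nearest to $\lambda a_e$ and $\lambda b_e$, with ties rounded up. The resulting path delays $\hat d_X$ satisfy

$$|\hat d_X(P)-\lambda d_X(P)|\le\lambda\varepsilon/4\qquad\text{for all }X\subseteq\mathcal G,\ P\in\mathcal P. \tag{6}$$

Given the set $X$ of gates that are already fast, consider the linear program

$$\begin{aligned}
\text{minimize }\ &\textstyle\sum_{g\notin X}c_gy_g\\
\text{subject to }\ &\pi_w-\pi_u\ge\hat a_e&&\text{for } e=(u,w)\in E,\\
&\pi_w+y_g-\pi_u\ge\hat b_e&&\text{for } g\notin X,\ e=(u,w)\in E_g,\\
&\pi_u=0&&\text{for inputs }u,\\
&\pi_v\le\lfloor\lambda T_v+\lambda\varepsilon/4\rfloor&&\text{for outputs }v,\\
&y\ge0.
\end{aligned}\tag{7}$$

Substitute $\pi'_g=\pi_w+y_g$, where $w$ is the common head of $E_g$. Every constraint then bounds a variable, or the difference of two variables, by an integer. The system is totally unimodular, so an integral optimum can be found in polynomial time.

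```
1  X ← ∅
2  while viol(X) > 0 do
3      ε ← min{Δ, viol(X)}
4      λ ← the least ε-admissible number
5      (π, y) ← an integral optimum solution of (7)
6      X ← X ∪ {g : y_g > 0}
7  return X
```
Algorithm 1: Scaling algorithm

**Theorem 3.** *On instances over $L$ of depth at most $k$, Algorithm 1 returns a feasible solution of (2) of cost at most $O(m^3)\rho(k)\,\mathrm{OPT}$, with an absolute implied constant. It runs in polynomial time for fixed $L$ and $k$. It also does so for fixed $m$ when $k$ and a rational library are part of the input.*

### 5.1 One iteration

The number $\varepsilon$ in line 3 is a positive difference of two sums of at most $k$ delays. For admissible $\lambda$, multiply each term by $\lambda$ and round it. The difference becomes an integer in $[\lambda\varepsilon/2,\,3\lambda\varepsilon/2]$. This integer is positive, so

$$\lambda\varepsilon\ge2/3. \tag{8}$$

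The admissible numbers thus form a nonempty closed subset of $[2/(3\varepsilon),\infty)$, and line 4 is well defined.

**Lemma 4.** *In each iteration, (7) is feasible and the added gates cost at most $3\lambda\varepsilon\,\mathrm{OPT}$. Afterwards the violation is at most $\varepsilon/2$.*

*Proof.* Give an edge $e\in E_g$ with $g\notin X$ the length $\max\{\hat a_e,\hat b_e-y_g\}$, and give every other edge the length $\hat a_e$. An integral vector $y\ge0$ extends to a solution of (7) exactly if every $P\in\mathcal P$ has length at most $\lambda T_P+\lambda\varepsilon/4$.

Let $X^*$ be optimal for (2), and let $R=\lceil3\lambda\varepsilon/2\rceil$. By (8), $R\le3\lambda\varepsilon$. Set $y_g=R$ on $X^*\setminus X$ and $y_g=0$ elsewhere. Consider a path $P\in\mathcal P$.

Suppose first that all edges of $P$ in gates of $X^*\setminus X$ satisfy $\hat b_e-\hat a_e\le R$. Then $P$ has length $\hat d_{X\cup X^*}(P)$. This is small enough by (6), since $X\cup X^*$ is feasible.

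Otherwise one of these edges satisfies $R<\hat b_e-\hat a_e\le\lambda\Delta+\lambda\varepsilon/2$. This forces $\varepsilon<\Delta$, so $\varepsilon=\operatorname{viol}(X)$. The length of $P$ is then at most

$$\hat d_X(P)-R\ \le\ \lambda(T_P+\varepsilon)+\lambda\varepsilon/4-R\ \le\ \lambda T_P+\lambda\varepsilon/4.$$

Hence (7) is feasible with value at most $R\cdot\mathrm{OPT}$. The solution in line 5 is integral, so the added gates cost no more than this. For the new set $X'$, each rounded edge delay is at most the corresponding length under this solution. Thus $\hat d_{X'}(P)\le\lambda T_P+\lambda\varepsilon/4$, and (6) gives $d_{X'}(P)\le T_P+\varepsilon/2$. □

### 5.2 Algorithm analysis

We show that an expensive iteration exhibits a near-tie at its own scale, and that only few scales can have such near-ties. Write $\rho=\rho(k)$, and define Euclidean norms on $\mathbb R^m$ by

$$\nu_\varepsilon(x)=\sqrt{\frac{|x|_2^2}{k^2}+\frac{(x\cdot t)^2}{\varepsilon^2}}.$$

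If $n\in\mathbb Z^m$ and $n\cdot t\ne0$, then $\gamma(|n|_1)\le|n\cdot t|$. So (1) gives $\max\{|n|_1/k,\ |n\cdot t|/\Delta\}\ge1/\rho$. For such $n$ and all $\varepsilon\le\Delta$ it follows that

$$\nu_\varepsilon(n)\ge\nu_\Delta(n)\ge\frac1{\sqrt m\,\rho}. \tag{9}$$

We use Banaszczyk's transference theorem for the distance of a point from a lattice [1], in the following form. *Let $\nu$ be a Euclidean norm on $\mathbb R^m$ with dual norm $\nu^*$, let $x\in\mathbb R^m$, and let $B>0$. If $\nu^*(f-x)>B$ for all $f\in\mathbb Z^m$, then some nonzero $n\in\mathbb Z^m$ satisfies $\operatorname{dist}(n\cdot x,\mathbb Z)\ge B\nu(n)/(5m)$.*

**Lemma 5.** *Let $\varepsilon,B>0$, and suppose that no $\varepsilon$-admissible $\lambda$ satisfies $\lambda\varepsilon\le6B$. Then there is an $n\in\mathbb Z^m$ with*

$$\nu_\varepsilon(n)\le\frac{5m}{2B}\qquad\text{and}\qquad\frac{\varepsilon}{20B}\le|n\cdot t|\le\frac{5m\varepsilon}{2B}.$$

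*Proof.* Put $\mu=5B/\varepsilon$. Suppose that $\nu_\varepsilon^*(f-\mu t)\le B$ for some $f\in\mathbb Z^m$. Representing this linear functional in the inner product of $\nu_\varepsilon$, we obtain a vector $x$ with $\nu_\varepsilon(x)\le B$ and

$$f-\mu t=\frac{x}{k^2}+\frac{x\cdot t}{\varepsilon^2}\,t.$$

Here $|x|_2\le Bk$ and $|x\cdot t|\le B\varepsilon$. The number $\lambda=\mu+(x\cdot t)/\varepsilon^2$ therefore satisfies $4B\le\lambda\varepsilon\le6B$ and $|f-\lambda t|_\infty\le B/k\le\lambda\varepsilon/(4k)$. This contradicts the hypothesis.

The transference theorem now gives an integral $n\ne0$ with $\operatorname{dist}(\mu\,n\cdot t,\mathbb Z)\ge B\nu_\varepsilon(n)/(5m)$. The left side is at most $1/2$ and at most $\mu|n\cdot t|$. Hence

$$\nu_\varepsilon(n)\le\frac{5m}{2B}\qquad\text{and}\qquad|n\cdot t|\ge\frac{\varepsilon\,\nu_\varepsilon(n)}{25m}.$$

Replace $n$ by its largest positive integer multiple that satisfies the first inequality. The second inequality is preserved, and now $\nu_\varepsilon(n)\ge5m/(4B)$. This gives the lower bound on $|n\cdot t|$. The upper bound follows from $|n\cdot t|\le\varepsilon\nu_\varepsilon(n)$. □

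Let $\varepsilon_j$ and $\lambda_j$ be the values in iteration $j$. We have $\varepsilon_1\le\Delta$, and $\varepsilon_{j+1}\le\varepsilon_j/2$ by Lemma 4. The counting below resembles the lemma of Goemans on geometrically decreasing sums used by Radzik [10]. Here it is combined with a volume bound, which avoids losing a factor $\log k$.

**Lemma 6.** *Let $B_0=\frac52m^{3/2}\rho$ and $j_0=\lceil\log_2(100m)\rceil$. For $B>0$, let $J(B)$ be the number of iterations with $\lambda_j\varepsilon_j>6B$. Then $J(B)=0$ for $B>B_0$, and*

$$J(B)\le2mj_0\log_2(6mB_0/B)\qquad\text{for }B\le B_0.$$

*Proof.* Suppose $J(B)\ge1$. Since $\lambda_j$ is the least admissible number, Lemma 5 provides a vector $n_j$ for each counted iteration. Comparing its norm with (9) gives $B\le B_0$.

Keep the first of these vectors and every $j_0$-th one after it. This leaves $J'\ge J(B)/j_0$ vectors. The two bounds on $|n_j\cdot t|$ in Lemma 5 differ by a factor $50m$, while $\varepsilon_j$ drops by a factor of at least $100m$ between consecutive kept vectors. So $|n_j\cdot t|$ drops by a factor of at least 2.

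Consequently the $2^{J'}$ subset sums of the kept vectors have distinct scalar products with $t$. By (9), their pairwise $\nu_\Delta$-distances are at least $1/(\sqrt m\rho)$. They all lie in the $\nu_\Delta$-ball of radius $5mJ'/(2B)$ around the origin. Comparing volumes yields

$$2^{J'}\le(1+2J'B_0/B)^m\le(3J'B_0/B)^m.$$

With $u=J'/m$, this reads $2^u\le3muB_0/B$. Since $u\le2\cdot2^{u/2}$, we obtain $2^{u/2}\le6mB_0/B$, and the claim follows. □

*Proof of Theorem 3.* The values $\varepsilon_j$ decrease strictly and lie in a finite set. So the algorithm stops, and its output is feasible. By Lemmas 4 and 6, its cost is at most OPT times

$$3\sum_j\lambda_j\varepsilon_j=18\int_0^{B_0}J(B)\,dB\le36\,mj_0B_0\log_2(6em)=O\big(m^{5/2}\log^2(2m)\big)\,\rho,$$

which is $O(m^3)\rho$.

By (8), the number of iterations equals $J(1/10)$, which is $O(\log 2k)$ for fixed $m$. Each iteration needs a longest path computation, the choice of $\lambda$, and a solution of (7). For fixed $L$ and $k$, the comparisons between delays and the rounded data for every possible $\varepsilon$ form a finite table. For rational $L$, line 4 is a mixed integer program with $m$ integer variables: minimize $\lambda$ subject to (8) and $|\lambda t_i-f_i|\le\lambda\varepsilon/(4k)$ with $f\in\mathbb Z^m$. For fixed $m$ it is solvable in polynomial time [8]. □

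## 6 PARTICULAR LIBRARIES AND VARIANTS

In this section, implied constants may depend on the library.

### 6.1 Growth with the depth

**Corollary 7.** *Fix a library whose delays span a space of dimension $r$ over $\mathbb Q$. Then $\rho(k)=o(k)$ and $\rho(k)=\Omega(k^{1-1/r})$. If all delays are algebraic, then $\rho(k)=k^{1-1/r+o(1)}$.*

*Proof.* As $\gamma$ is non-increasing, every $\ell$ satisfies

$$\rho(k)\le\max\{k/\ell,\ \Delta/\gamma(\ell)\}. \tag{10}$$

Thus $\limsup_k\rho(k)/k\le1/\ell$ for every $\ell$, which is the first claim.

The set $S_\ell$ has at least $\binom{\ell+r}{r}$ elements in an interval of length $O(\ell)$. So $\gamma(\ell)=O(\ell^{1-r})$, and taking $\ell=\lceil k^{1/r}\rceil$ in (1) gives the second claim.

For the last claim, let $\omega_1,\dots,\omega_r$ be a basis of the additive group generated by the delays. A difference of elements of $S_\ell$ has coefficients $O(\ell)$ in this basis. Schmidt's theorem [11] says that real algebraic numbers $\omega_i$ that are linearly independent over $\mathbb Q$ satisfy $|n\cdot\omega|=\Omega(|n|_\infty^{1-r-\eta})$ for nonzero $n\in\mathbb Z^r$ and each fixed $\eta>0$. Hence $\gamma(\ell)=\Omega(\ell^{1-r-\eta})$. Now use (10) with $\ell=\lceil k^{1/r}\rceil$. □

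### 6.2 Identical gates

**Corollary 8.** *Let $L=\{(1,\theta)\}$, where $\theta>1$ is irrational with continued fraction convergents $p_j/q_j$. Then*

$$\rho(k)=\Theta\Big(\max_j\ \min\{k/q_j,\ q_{j+1}\}\Big).$$

*If $\theta$ has bounded partial quotients, as $\sqrt2$ does, then $\rho(k)=\Theta(\sqrt k)$.*

*Proof.* We use two standard facts [6]. First, $1/(2q_{j+1})<|q_j\theta-p_j|<1/q_{j+1}$. Second, $|q\theta-p|\ge|q_j\theta-p_j|$ for all integers $p$ and $0<q<q_{j+1}$.

For $\ell=\max\{p_j,q_j\}=O(q_j)$, we get $\gamma(\ell)<1/q_{j+1}$, which proves the lower bound. For $q_j\le\ell<q_{j+1}$, we get $\gamma(\ell)>1/(2q_{j+1})$, which proves the upper bound.

If $q_{j+1}=O(q_j)$, then $\min\{k/q_j,q_{j+1}\}\le\sqrt{kq_{j+1}/q_j}=O(\sqrt k)$. Corollary 7 gives the reverse estimate. □

The bound $o(k)$ cannot be replaced by any specific smaller rate, even for identical gates. Given a function $F(k)\to\infty$, choose the partial quotients successively so large that $F(q_jq_{j+1})\ge jq_j$. Then $\rho(k)\ge k/F(k)$ for $k=q_jq_{j+1}$ and all large $j$.

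At a given depth, irrationality is inessential. Only $\ell\le k$ matters in (1), so replacing $\theta$ by a sufficiently close rational number changes $\rho(k)$ arbitrarily little.

### 6.3 Delays with a common divisor

**Corollary 9.** *Suppose that the delays have a greatest common divisor $\delta$, and let $q=\Delta/\delta$. At unbounded depth, (2) has a polynomial-time $q$-approximation. Assuming the UGC and P≠NP, it has no polynomial-time approximation with a smaller constant ratio.*

*Proof.* The upper bound is essentially Skutella's [12]. Solve (7) with $X=\emptyset$, $\lambda=1/\delta$, and $\varepsilon=0$. No rounding error occurs. Setting $y_g=q$ on an optimal set of gates is feasible, so the support of an integral optimum $y$ is a feasible set of cost at most $q\,\mathrm{OPT}$.

For the lower bound, let $q\ge2$. By Bézout's identity, $\delta$ is a difference of two elements of some $S_\ell$. Apply Lemma 2 with $p=p'=q$ and $N$ large. □

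For example, the library $\{(1,2)\}$ is solvable exactly. The nearby library $\{(1,2+1/k)\}$ has $\gamma(2)\le1/k$, so at depth $k$ Theorem 1 excludes every ratio below $k/16$.

### 6.4 Exceeding the deadline

For $L=\{(1,\sqrt2)\}$, the lower bound $\Omega(\sqrt k)$ persists if the algorithm may miss the deadline by any fixed amount $\tau$. Indeed, $\gamma(\ell)=\Theta(1/\ell)$ by the proof of Corollary 8. Apply Lemma 2 with $\delta=\gamma(\ell)$, $p=\lfloor\Delta/\delta\rfloor$, $p'=p+\lceil\tau/\delta\rceil$, and $N=2p'$. The depth is $O(\ell^2)$, and the ratio $p/2=\Omega(\ell)$ is excluded.

### 6.5 More than two levels

Suppose that there are several $V_t$ levels, ordered by speed. Suppose also that the largest acceleration cost of each gate is at most $\kappa$ times its smallest one. Moving every accelerated gate to its fastest level preserves feasibility and increases the cost by a factor of at most $\kappa$. Hence the best ratio is within a factor $\kappa$ of the best ratio for the fastest and slowest levels alone.

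### 6.6 The primal-dual algorithm on identical gates

The algorithm of [3] keeps a reduced cost for each slow gate, initially $c_g$. It repeatedly takes a most critical path to a violated output and accelerates a slow gate of minimum reduced cost on it. That minimum is subtracted from all reduced costs on the path. A final recovery step decelerates gates as long as timing is met. This algorithm does not benefit from an easy library.

**Proposition 10.** *Let $k\ge7$. On instances over $\{(1,2)\}$ with unit costs and depth $k$, the worst-case ratio of the primal-dual algorithm is at least $(k-6)/5$. This holds for every tie-breaking rule and every order of power recovery.*

*Proof.* Each gate is an edge from its own input pin to its own output pin, and gates are joined by wires. There is one input and one output, with deadline $2k-5$. Connect them by $K$ disjoint *main chains*, each with gates $g_1,\dots,g_k$. Add one *hub*, a chain of three gates starting at the input. For each main chain and each $i=5,\dots,k-2$, add two chains of new gates:

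- $i-5$ gates from the end of the hub to the input pin of $g_i$;
- $k-i-1$ gates from the output pin of $g_i$ to the output.

There are four kinds of paths.

| Starts with | Ends with | Gates | Fast gates needed | Contains |
|---|---|---|---|---|
| $g_1$ | $g_k$ | $k$ | 5 | $g_1,\dots,g_k$ |
| $g_1$ | a side chain | $k-1$ | 3 | $g_1,\dots,g_5$ |
| the hub | $g_k$ | $k-1$ | 3 | $g_{k-2},g_{k-1},g_k$ |
| the hub | a side chain | $k-2$ | 1 | some $g_i$ |

Accelerating the hub and the first five gates of each main chain is feasible, so $\mathrm{OPT}\le5K+3$.

As long as some main chain has no fast gate, the most critical paths are exactly these chains. After $K$ iterations, every slow gate of a main chain therefore has reduced cost 0, and all gates outside the main chains have reduced cost 1. By the table, every violated path contains a slow gate of a main chain. From now on the subtracted amount is always 0, and only gates of main chains are accelerated.

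For $5\le i\le k-2$, some path meets the main chains only in $g_i$. Each of these $(k-6)K$ gates is thus accelerated and cannot be recovered. Let $K\to\infty$. □

## 7 CONCLUSIONS

Under the UGC and P≠NP, we have determined the best approximation ratio of (2) for every library and every depth, up to a factor $O(m^3)$. The factor $k$ of [3] can be improved to $o(k)$ for each fixed library. Uniform tradeoffs between delay and power do not suffice for a constant ratio, however. What matters is whether short sums of delays can nearly tie.

Our hard instances have large fan-in, and our algorithm needs delays from a finite list. We do not know the corresponding classification for bounded fan-in, or whether the factor $O(m^3)$ can be replaced by an absolute constant.
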